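# CONFIDENCE SPHERES CENTERED AT AN ARBITRARY ESTIMATE OF A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper shows that the error actually committed by an estimate of a normal mean can be estimated from the same observation, whatever the estimate may be. Let $X$ be normally distributed in $\mathbb R^p$ with unknown mean $\xi$ and identity covariance matrix, and let $\delta$ be any known measurable function. We prove that there is a statistic $r(X)$ such that, for all $\xi$,

$$E^\xi\big[r(X)-\|\delta(X)-\xi\|\big]^2\le Cp^{3/4}. \tag{1}$$

Here $C$ is an absolute constant. The obvious statistic $\|\delta(X)-X\|$ guarantees only the bound $p$. At any fixed confidence level we also obtain a confidence sphere centered at $\delta(X)$, valid for all $\xi$, whose radius exceeds the true error by $O(p^{3/8})$ with the stated confidence. The same accuracy is attained in estimating $u(X)\cdot\xi$, where the unit vector $u(X)$ is chosen from the data by any known rule.

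The question comes from Stein (1974, 1981). He found an unbiased estimate of the risk of an almost differentiable estimate, and proposed approximate confidence spheres based on it. Bellec and Zhang (2021) justified spheres of this kind under conditions on the gradient of $\delta$. Corrections for certain discontinuous estimates were given by Tibshirani (2015) and Mikkelsen and Hansen (2018).

The available methods for arbitrary estimates change the problem. Sample splitting, as in Robins and van der Vaart (2006), assesses an estimate computed from part of the data. The coupled bootstrap of Oliveira, Lei and Tibshirani (2021) is unbiased for the risk at a higher noise level. For selected linear functions, intervals centered at $u(X)\cdot X$ may need Scheffé's width, of order $p^{1/2}$; see Berk et al. (2013). Our intervals are recentered by using the selection rule.

Section 2 contains bounds on posterior covariances that do not depend on the prior. In Section 3 they are converted into (1), simultaneously for $J$ estimates. It follows that we can choose among $J$ arbitrary estimates so as to come within $o(p^{1/2})$ of the smallest actual error, provided $\log J=o(p^{1/2})$. Section 4 shows that this condition on $J$ is necessary, and that the exponent $3/4$ in (1) cannot be lowered below $2/3$. In Section 5 the variance is random and observed, with a bounded density on a fixed interval, and the exact order in (1) is then $p^{1/2}$. Section 6 treats averages of Lipschitz losses over the coordinates, where the exact order of the mean squared error is $1/\log p$. Section 7 extends the method to finite families of distributions with bounded likelihood ratios.

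Two limitations should be stated. Our statistics are shown to exist by a minimax argument, and no efficient way of computing them is given. Also, the best exponent in (1), between $2/3$ and $3/4$, is not determined.

## 2. Basic Formulas

We first apply two of Stein's identities to a Bayes estimate and average them over the prior. This gives the bounds of Lemma 1. Lemma 2 deduces that a little further information moves the Bayes estimate only slightly. Lemma 3 is a version with finite differences, needed in Section 6.

In this section $\xi$ is random, with a prior distribution of finite support, and $Z=X-\xi$ is standard normal and independent of $\xi$. We write $E$ for unconditional expectation, and $E^\xi$ and $E^X$ for expectation given $\xi$ and given $X$. Let

$$m(X)=E^X\xi,\qquad \Delta=\xi-m(X),\qquad H(X)=E^X\Delta\Delta',\qquad V=\operatorname{tr}H .$$

The function $m$ has bounded derivatives of all orders, and its Jacobian matrix is $H$. Throughout the paper $C$ and $c$ denote positive constants, absolute unless otherwise stated, whose values may change.

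**Lemma 1:** Let $A=E\operatorname{tr}H^2$. Then

$$A=\tfrac12E\big[(\|Z\|^2-p)\|\Delta\|^2\big]\le 5p^{3/2}, \tag{1}$$

and

$$E\big(\|\Delta\|^2-V\big)^2\le 9(A+2p). \tag{2}$$

**Proof:** Fix $\xi$ and put $F(x)=\|\xi-m(x)\|^2$. Two integrations by parts, as in Stein (1974, formula (7.2)), give

$$E^\xi(\|Z\|^2-p)F(X)=E^\xi\nabla^2F(X)=2E^\xi\big[\operatorname{tr}H^2-\Delta\cdot\nabla^2m(X)\big].$$

When we average over $\xi$ the last term vanishes, since $E^X\Delta=0$. This proves the equality in (1).

Let $g(X)=E^XZ=X-m(X)$, so that $\Delta=g-Z$. By the inequalities of Minkowski and Jensen,

$$E\|\Delta\|^4\le16E\|Z\|^4=16p(p+2).$$

Since $\|Z\|^2$ has variance $2p$, Schwarz's inequality gives $A\le 2p\sqrt{2(p+2)}\le5p^{3/2}$.

For (2) we use the identity

$$E^\xi(Z\cdot g-\nabla\cdot g)^2=E^\xi\big[\|g\|^2+\operatorname{tr}(\nabla g)^2\big].$$

It is contained in Stein's formulas (7.22) and (7.23), and holds for every Lipschitz $g$ by Theorem 2.1 of Bellec and Zhang (2021). Given $X$, the variable $Z\cdot g-\nabla\cdot g$ has variance $E^X(g\cdot\Delta)^2$. Since $\nabla g=I-H$,

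$$E(g\cdot\Delta)^2\le E\|g\|^2+E\operatorname{tr}(I-H)^2\le A+2p .$$

Expanding $\|Z\|^2=\|g-\Delta\|^2$, we find

$$\|\Delta\|^2-V=\big(\|Z\|^2-E^X\|Z\|^2\big)+2g\cdot\Delta .$$

The $L^2$ norm of the right side is at most $\sqrt{2p}+2\sqrt{A+2p}$, which yields (2). ∎

Now let the covariance matrix of $X$ given $\xi$ be $t^{-1}I$. Denote the corresponding quantities by $m_t$, $H_t$, $A_t$, and put $M(t)=E\|\xi-m_t(X)\|^2$. Comparison with the estimate $X$ shows that $M(1)\le p$.

**Lemma 2:** For $t>0$,

$$-M'(t)=A_t\le5p^{3/2}t^{-2}. \tag{3}$$

**Proof:** The function $M$ depends on $t$ through $m_t$ and through the distribution of $X$. Finite support justifies differentiating under the expectation. The first dependence contributes nothing, because $\xi-m_t(X)$ is orthogonal to functions of $X$. By the heat equation and the computation in Lemma 1, the second contributes $-t^{-2}E\operatorname{tr}(\nabla m_t)^2$. Since $\nabla m_t=tH_t$, this is $-A_t$. The inequality is (1) applied to $t^{1/2}X$. ∎

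The equality in (3) is known; see Payaró and Palomar (2009). Integrated over $t$, it shows that posterior correlations are small at most noise levels. This idea appears in Eldan (2020) and, in a discrete form, in Montanari (2008). We need a bound at one prescribed noise level, because the least favorable prior may depend on that level. Related limits on the speed at which $M$ can fall were obtained by Dytso et al. (2018).

We return to $t=1$.

**Lemma 3:** For every real $a$,

$$E\sum_{i,j}\big|\operatorname{Cov}^X(e^{aZ_i},e^{aZ_j})\big|\le3e^{3a^2}p^{7/4}. \tag{4}$$

**Proof:** Fix $i$, and put $f=e^{aZ_i}$ and $\mu=\mu(X)=E^Xf$. For $j\ne i$, let $X^{(j)}$ be $X$ with $a$ added to its $j$th coordinate, and let $\mu_j=\mu(X^{(j)})$. The distribution of $(\xi,X^{(j)})$ has density $L_j=e^{aZ_j-a^2/2}$ with respect to that of $(\xi,X)$, and the shift does not affect $f$. Since $f-\mu$ is orthogonal to functions of $X$,

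$$E(\mu_j-\mu)^2=E(f-\mu_j)^2-E(f-\mu)^2=E(L_j-1)(f-\mu)^2. \tag{5}$$

The variables $L_j-1$ are independent, with mean $0$ and variance less than $e^{a^2}$. Also $E(f-\mu)^4\le16e^{8a^2}$. Summing (5) and using Schwarz's inequality, we obtain

$$\sum_{j\ne i}E(\mu_j-\mu)^2\le4e^{9a^2/2}p^{1/2}. \tag{6}$$

Let $s(X)$ be the sign of $\operatorname{Cov}^X(f,L_j)$. Then

$$E|\operatorname{Cov}^X(f,L_j)|=E\,s(X)(f-\mu)L_j=E\,s(X^{(j)})(f-\mu_j)=E\,s(X^{(j)})(\mu-\mu_j).$$

This is at most $E|\mu-\mu_j|$. By (6), the terms of (4) with this $i$ and $j\neq i$ have sum at most $2e^{11a^2/4}p^{3/4}$. The term with $j=i$ is at most $e^{2a^2}$. Summing over $i$ gives (4). ∎

## 3. Estimation of the Error of an Arbitrary Estimate

A form of Wald's minimax theorem lets us pass from bounds valid for every prior to a single statistic valid for every $\xi$. We include its proof, and then derive the main theorem and its consequences for confidence spheres and for the choice among estimates.

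For $v\ge0$ and $y\in\mathbb R^J$ define the convex function

$$\lambda_v(y)=\big(\max_j|y_j|-v\big)_+^2 .$$

**Lemma 1:** Let $\{P^\xi\}$ be any family of mutually absolutely continuous distributions. Let $F(x,\xi)\in\mathbb R^J$ be measurable in $x$, and suppose that some statistic $T_0$ satisfies $E^\xi\|T_0-F\|^2<\infty$ for all $\xi$. If for every prior of finite support there is a statistic $T$ with $E\lambda_v(T-F)\le B$, then there is a statistic $T$ with $E^\xi\lambda_v(T-F)\le B$ for all $\xi$.

**Proof:** We may take $T_0=0$. Fix a parameter point $\xi_0$, a finite set $S$ containing it, and $\varepsilon>0$. Let $\mathcal R\subset\mathbb R^S$ consist of the vectors that dominate, coordinate by coordinate, the risk on $S$ of some statistic. This set is nonempty and convex.

Suppose that no point of $\mathcal R$ has all its coordinates below $B+\varepsilon$. By separation there is a probability vector $\pi$ with $\pi\cdot y\ge B+\varepsilon$ on $\mathcal R$. Risks are nonnegative, so we can mix $\pi$ with a small multiple of the uniform distribution on $S$ and retain $\pi\cdot y>B$. For this prior, a statistic with finite Bayes risk has its risk vector in $\mathcal R$. This contradicts the hypothesis.

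Thus the set of $T\in L^2(P^{\xi_0})$ with risk at most $B+\varepsilon$ on $S$ is nonempty. It is convex and bounded, and it is closed by Fatou's lemma and mutual absolute continuity. Hence it is weakly compact. As $S$ and $\varepsilon$ vary these sets have the finite intersection property, and any point of their intersection will serve. ∎

**Theorem 1:** Let $X$ be normal in $\mathbb R^p$ with mean $\xi$ and identity covariance matrix. For each $j\le J$, let $F_j(x,\xi)$ have one of the forms

$$\|\delta_j(x)-\xi\|\qquad\text{or}\qquad u_j(x)\cdot\xi ,$$

where $\delta_j,u_j:\mathbb R^p\to\mathbb R^p$ are measurable and $\|u_j\|\le1$.

(a) There are statistics $T_1,\dots,T_J$ such that, for all $\xi$,

$$E^\xi\max_j(T_j-F_j)^2\le Cp^{3/4}(\log2J)^{1/2}. \tag{1}$$

(b) For each $\alpha\in(0,1)$ there are statistics $T_1,\dots,T_J$ such that, for all $\xi$,

$$P^\xi\{\max_j|T_j-F_j|>w\}\le\alpha,\qquad w=Cp^{3/8}\Big(\frac{\log(2J/\alpha)}{\alpha}\Big)^{1/4}. \tag{2}$$

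**Proof:** The statistic $T_0=F(X,X)$ satisfies the integrability condition of Lemma 1. Fix a prior of finite support and use the notation of Section 2. Put

$$Q=\big|\,\|\Delta\|^2-V\big|^{1/2},$$

so that $EQ^4\le Cp^{3/2}$ by Lemma 2.1.

If $F_j$ has the second form, take $T_j=u_j\cdot m$. If it has the first form, put $b=m-\delta_j$, let $u_j=b/\|b\|$ (zero if $b=0$), and take $T_j=(\|b\|^2+V)^{1/2}$. In this case $F_j^2=\|b\|^2+2b\cdot\Delta+\|\Delta\|^2$. The number $(\|b\|^2+\|\Delta\|^2)^{1/2}$ therefore differs from $F_j$ by at most $2|u_j\cdot\Delta|$, and from $T_j$ by at most $Q$. In both cases

$$|T_j-F_j|\le2|u_j\cdot\Delta|+Q. \tag{3}$$

For the analysis only, introduce a second observation $Y=\xi+\tau^{-1/2}W$, where $W$ is standard normal and independent of $(\xi,X)$. Let $m^*=E^{X,Y}\xi$. The pair $(X,Y)$ is equivalent to one observation with covariance matrix $(1+\tau)^{-1}I$. By Lemma 2.2,

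$$E\|m^*-m\|^2=M(1)-M(1+\tau)\le5p^{3/2}\tau. \tag{4}$$

Each $N_j=u_j(X)\cdot W$ satisfies $Ee^{sN_j}\le e^{s^2/2}$, and

$$u_j\cdot(\xi-m^*)=\tau^{-1/2}\big(E^{X,Y}N_j-N_j\big).$$

By the inequalities of Schwarz and Jensen, the variable in parentheses has moment generating function at most $e^{2s^2}$. The maximum $G$ of the absolute values of these $J$ variables thus satisfies

$$P\{G>y\}\le2Je^{-y^2/8},\qquad EG^2\le C\log2J. \tag{5}$$

From (3),

$$\max_j|T_j-F_j|\le2\|m^*-m\|+2\tau^{-1/2}G+Q. \tag{6}$$

The mean square of the right side is at most

$$C\big(p^{3/2}\tau+\tau^{-1}\log2J+p^{3/4}\big).$$

Taking $\tau=p^{-3/4}(\log2J)^{1/2}$ and applying Lemma 1 with $\lambda_0$, we obtain (a).

For (b), let $v>0$, $L=\log(12J/\alpha)$ and $\tau=32L/v^2$. Integration of the tail bound (5) gives

$$E(2\tau^{-1/2}G-v)_+^2\le64J\tau^{-1}e^{-\tau v^2/32}\le\alpha v^2/6 .$$

Also $E(Q-v)_+^2\le EQ^4/v^2$. By (4) and (6),

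$$E\lambda_{2v}(T-F)\le\tfrac12\alpha v^2+Cp^{3/2}L/v^2 .$$

This is at most $\alpha v^2$ when $v^4=2Cp^{3/2}L/\alpha$. Lemma 1 supplies statistics satisfying the same bound at every $\xi$, and Markov's inequality gives (2) with $w=3v$. ∎

**Corollary 1:** For every measurable estimate $\delta$ and every $\alpha\in(0,1)$ there is a radius $R(X)$ such that, for all $\xi$,

$$P^\xi\Big\{\|\delta-\xi\|\le R\le\|\delta-\xi\|+Cp^{3/8}\big(\alpha^{-1}\log(2/\alpha)\big)^{1/4}\Big\}\ge1-\alpha .$$

**Proof:** Take $J=1$ and $R=(T_1+w)_+$ in (2). ∎

For fixed $\alpha$, on this event the radius is asymptotically equal to the true error whenever that error is large compared with $p^{3/8}$.

**Corollary 2:** For any measurable estimates $\delta_1,\dots,\delta_J$ there is a rule $\hat\jmath(X)$ such that, for all $\xi$,

$$E^\xi\Big[\|\delta_{\hat\jmath}-\xi\|-\min_j\|\delta_j-\xi\|\Big]^2\le Cp^{3/4}(\log2J)^{1/2}.$$

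**Proof:** Let $\hat\jmath$ minimize the $T_j$ of (1). The difference in brackets is at most $2\max_j|T_j-F_j|$. ∎

## 4. Limits to the Accuracy

Both lower bounds of this section use a prior concentrated partly on a random set of points. The number of points is chosen so that the true point is on the verge of being identifiable. This is Shannon's random code at capacity, and the fluctuations of order $k^{1/2}$ that we use are those studied by Polyanskiy, Poor and Verdú (2010).

In $\mathbb R^k$, let $N=\lceil2^{k/2}\rceil$, and let $\eta_1,\dots,\eta_N$ be independent standard normal vectors, which we call the code. Given the code and $\varepsilon\in(0,1]$, let the prior be proportional to the standard normal distribution plus $\varepsilon^2$ times the uniform distribution on the code. Write $\varphi_s$ for the density of $N(0,sI)$. The posterior is proportional to $N(x/2,I/2)$ plus point masses

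$$w_j=\frac{\varepsilon^2\varphi_1(x-\eta_j)}{N\varphi_2(x)}\quad\text{at }\eta_j .$$

Suppose that $\xi=\eta_1$ and that the code is random. Then

$$\log w_1=2\log\varepsilon+o(1)+\sum_{i=1}^k\big(\tfrac14X_i^2-\tfrac12Z_i^2\big), \tag{1}$$

where the term $o(1)$ is not random. The summands are independent and identically distributed, with mean $0$, finite variance and a density. Moreover

$$E\Big[\sum_{j\ne1}w_j\,\Big|\,\eta_1,X\Big]\le\varepsilon^2. \tag{2}$$

**Theorem 1:** For each $\alpha<1/2$ there is $c_\alpha>0$ with the following property. For all large $p$ there are a measurable unit vector $u(x)$ and an estimate $\delta$ such that every statistic $T$ satisfies

$$\sup_\xi P^\xi\{|T-F|>c_\alpha p^{1/3}\}>\alpha,$$

both for $F=u(X)\cdot\xi$ and for $F=\|\delta(X)-\xi\|$.

**Proof:** Choose $\alpha<\alpha'<\beta<1/2$, and then $\varepsilon$ with $(2+2\varepsilon)^{-1}>\beta$. Call $x\in\mathbb R^k$ ambiguous if for some $j$, with $u$ the unit vector in the direction $\eta_j-x/2$, each of the half-spaces

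$$\{\xi:u\cdot(\xi-x/2)\le k^{1/2}/4\},\qquad\{\xi:u\cdot(\xi-x/2)\ge k^{1/2}/2\} \tag{3}$$

has posterior probability greater than $\beta$.

Let $\xi=\eta_1$. The local limit theorem for nonlattice sums (Shepp, 1964) says that a centered sum such as that in (1) falls in a fixed interval with probability asymptotic to a positive multiple of $k^{-1/2}$. Hence $1\le w_1\le1+\varepsilon$ with probability at least $ck^{-1/2}$, where $c$ depends on $\varepsilon$. Since $\eta_1-X/2$ is $N(0,I/2)$, its length is at least $k^{1/2}/2$ except with exponentially small probability. By (2), the other weights have sum at most $\varepsilon$ with conditional probability at least $1-\varepsilon$.

When these three events occur, the point $\eta_1$ and the normal component each have posterior probability at least $(2+2\varepsilon)^{-1}$. Thus $X$ is ambiguous if $k$ is large. Averaging over the code, we find a fixed code for which $X$ is ambiguous with marginal probability at least $ck^{-1/2}$.

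Now let $k=\lfloor\gamma p^{2/3}\rfloor$. Use this prior independently on $\lfloor p/k\rfloor$ disjoint blocks of coordinates, and set the remaining coordinates of $\xi$ equal to zero. Some block is ambiguous with probability at least

$$1-\exp\big(-c\lfloor p/k\rfloor k^{-1/2}\big).$$

For small fixed $\gamma$ and large $p$ this exceeds $\alpha'/\beta$. Let $u(x)$ be the vector in (3) for the first ambiguous block and the first suitable $j$, and let it be a fixed unit vector if there is no such block. The two half-spaces are at distance $k^{1/2}/4$. Consequently, under this prior, every statistic $T$ satisfies

$$P\{|T-u\cdot\xi|\ge k^{1/2}/8\}>\alpha'. \tag{4}$$

This proves the first assertion.

For the second, put $\delta(x)=x+p^{1/2}u(x)$. Given an estimate $r$ of $\|\delta-\xi\|$, define

$$T=u\cdot X-\frac{r^2-2p}{2p^{1/2}} .$$

Then

$$2p^{1/2}(T-u\cdot\xi)=\|\delta-\xi\|^2-r^2-(\|Z\|^2-p).$$

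With probability tending to one, $|\,\|Z\|^2-p|\le p^{3/4}$. On this event, if $r$ has error at most $w\le p^{1/2}$, then $T$ has error at most $4w+p^{1/4}$. The assertion follows from (4). ∎

With a single block, $k=p$, the argument for (4) shows that intervals for $u(X)\cdot\xi$ may need width of order $p^{1/2}$ when $\alpha\le cp^{-1/2}$. At $\alpha=cp^{-1/2}$, the bound (3.2) is therefore sharp apart from its logarithmic factor.

The bound of Corollary 3.2 is $o(p)$ exactly when $\log J=o(p^{1/2})$. This condition cannot be relaxed.

**Theorem 2:** For each $\gamma>0$ there is $c_\gamma>0$ with the following property. For all large $p$ there are $J=\lceil\exp(\gamma p^{1/2})\rceil$ estimates such that every rule $\hat\jmath(X)$ satisfies

$$\sup_\xi P^\xi\Big\{\|\delta_{\hat\jmath}-\xi\|-\min_j\|\delta_j-\xi\|\ge p^{1/2}/3\Big\}\ge c_\gamma .$$

**Proof:** Take $k=p$ and $\varepsilon=1$. Let $\delta_j(x)$ be the code point with the $j$th largest weight. Consider the event $\mathcal E$ that $\xi$ is a code point and that:

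(i) its weight lies between $\exp(-\gamma p^{1/2}/2)$ and $\exp(-\gamma p^{1/2}/4)$;

(ii) the other weights have sum at most $2$;

(iii) no other code point is within distance $p^{1/2}/3$ of $\xi$.

For a random code, (i) and (ii) hold together with probability bounded away from zero, by (1), the central limit theorem and (2). By Anderson's inequality and Chernoff's bound, (iii) fails with probability at most

$$NP\{\chi_p^2\le p/9\}\le N(e/9)^{p/2}\to0 .$$

Fix a code for which $P(\mathcal E)\ge2c_\gamma$.

On $\mathcal E$, the rank of $\xi$ is at most $1+2\exp(\gamma p^{1/2}/2)\le J$, so that $\min_j\|\delta_j-\xi\|=0$. The posterior probability of a code point is at most its weight. Hence, for any rule,

$$P(\mathcal E\cap\{\delta_{\hat\jmath}=\xi\})\le\exp(-\gamma p^{1/2}/4).$$

On the rest of $\mathcal E$, the chosen point has error at least $p^{1/2}/3$ by (iii). ∎

## 5. The Case of a Random Variance

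The examples of Section 4 are adjusted to the exact noise level. If that level is random and observed, no such adjustment is possible. The error of an arbitrary estimate can then be estimated as accurately, in order of magnitude, as the error of a constant.

**Theorem 1:** Suppose we observe $(t,X)$, where $t$ has a known density on $[1,2]$, bounded by $D$ and not depending on $\xi$, and $X$ given $t$ is $N(\xi,t^{-1}I)$. For every measurable estimate $\delta(t,X)$ there is a statistic $r(t,X)$ such that, for all $\xi$,

$$E^\xi\big[r-\|\delta-\xi\|\big]^2\le14\,[(D+2)p]^{1/2}. \tag{1}$$

For $\delta=0$, every statistic has mean squared error at least $cp^{1/2}$ at some $\xi$.

**Proof:** Fix a prior of finite support, and for each $t$ use the statistic in (3.3). Given $t$, we have $E(u\cdot\Delta)^2\le A_t^{1/2}$. Rescaling (2.2) gives $EQ^2\le3(A_t+2p)^{1/2}$. The conditional mean squared error is thus at most $14(A_t+2p)^{1/2}$. By Lemma 2.2,

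$$\int_1^2A_t\,dt\le M(1)\le p .$$

Jensen's inequality and Lemma 3.1 now give (1).

The lower bound is the familiar one behind the limit $p^{1/4}$ of Li (1989) for the radius of confidence spheres. Compare $\xi=0$ with the prior under which the $\xi_i$ are independent and equal to $\pm p^{-1/4}/2$ with equal probabilities. Given $t$, the second moment of the likelihood ratio is

$$\cosh^p(tp^{-1/2}/4)\le e^{1/8}.$$

The two distributions of the data are therefore within $1/5$ in total variation. The corresponding values of $\|\xi\|$ differ by $p^{1/2}\cdot p^{-1/4}/2=p^{1/4}/2$. Under one of the two, any statistic errs by at least $p^{1/4}/4$ with probability at least $2/5$. ∎

## 6. Losses That Are Averages Over the Coordinates

We return to the identity covariance matrix and consider losses that are not quadratic. An example is the mean absolute error $p^{-1}\sum|\delta_i(X)-\xi_i|$, where each $\delta_i$ may depend on all of $X$.

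For $\delta=0$, Cai and Low (2011) proved that the minimax mean squared error over $\mathbb R^p$ for estimating this quantity is of order $1/\log p$. We show that no estimate and no Lipschitz loss makes the problem harder. As in their work, the proof uses polynomial approximation. Lemma 2.3 takes the place of independence.

**Theorem 1:** Let $p\ge2$ and

$$F(x,\xi)=\frac1p\sum_{i=1}^p\ell_i(x,\xi_i),$$

where each $\ell_i$ is measurable in $x\in\mathbb R^p$ and has Lipschitz constant at most $1$ in its second argument. There is a statistic $T$ such that, for all $\xi$,

$$E^\xi(T-F)^2\le C/\log p. \tag{1}$$

By the result of Cai and Low, the order cannot be improved.

**Proof:** The statistic $F(X,X)$ has mean squared error at most $1$, so we may suppose $p$ large. By Lemma 3.1 it is enough to bound $E\operatorname{Var}^XF$ for priors of finite support.

Let $K$ be a positive integer and $R=BK^{1/2}$, where $B\ge4$ is an absolute constant to be chosen. Let $h$ have Lipschitz constant $1$, with $h(0)=0$. On $[e^{-1},e]$ the function $y\mapsto h(R\log y)$ is bounded by $R$ and has Lipschitz constant at most $eR$. By Jackson's theorem it is within $CR/K$ of a polynomial $\sum_{k\le K}c_ky^k$.

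A polynomial of degree $K$ bounded by $CR$ on this interval has coefficients bounded by $RC_1^K$, with $C_1$ absolute. Thus, for an absolute constant $C_2$ not depending on $B$, and all real $z$,

$$\Big|h(z)-\sum_{k=0}^Kc_ke^{kz/R}\Big|\le\rho(z):=\frac{CR}{K}+RC_2^Ke^{K|z|/R}\,1\{|z|>R\}. \tag{2}$$

For $|z|>R$ we have $2K|z|/R\le z^2/8$. Hence

$$E\big[e^{2K|Z_1|/R};\,|Z_1|>R\big]\le e^{-R^2/8}Ee^{Z_1^2/4}=2^{1/2}e^{-B^2K/8}.$$

We can therefore fix $B$ so that $E\rho^2(Z_1)\le C/K$ for all $K$.

For each $x$ and $i$, apply (2) to

$$h(z)=\ell_i(x,x_i-z)-\ell_i(x,x_i).$$

The coefficients depend on $x$ and $i$, but their bound and the function $\rho$ do not. By Minkowski's inequality under the posterior,

$$(\operatorname{Var}^XF)^{1/2}\le\frac1p\sum_i\big(E^X\rho^2(Z_i)\big)^{1/2}+\frac{RC_1^K}{p}\sum_{k=0}^K\Big(\sum_{i,j}\big|\operatorname{Cov}^X(e^{kZ_i/R},e^{kZ_j/R})\big|\Big)^{1/2}.$$

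Since $(k/R)^2\le K$, taking $L^2$ norms and using Lemma 2.3 gives

$$(E\operatorname{Var}^XF)^{1/2}\le CK^{-1/2}+C_3^Kp^{-1/8}$$

for an absolute constant $C_3$. With $K=\lfloor c\log p\rfloor$ and $c$ small, we obtain (1). ∎

## 7. Some Other Families of Distributions

The identity (2.5) does not depend on normality. We use it here to estimate any bounded average loss of any procedure in a finite compound decision problem with bounded likelihood ratios. An example then shows that independence and identifiability alone would not be enough.

The closest earlier result appears to be that of Ordentlich (2013). For a binary symmetric channel, he used randomization to match the smaller of the expected losses of two arbitrary procedures.

**Theorem 1:** Let $\Theta$ be finite, and let $q_a$, $a\in\Theta$, be linearly independent probability densities with respect to a probability measure $\nu$. Suppose that $\kappa\le q_a\le\kappa^{-1}$ for some $\kappa>0$. Let $X_1,\dots,X_p$ be independent, with densities $q_{\theta_1},\dots,q_{\theta_p}$, and let

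$$F(x,\theta)=\frac1p\sum_i\ell_i(x,\theta_i),$$

where the $\ell_i$ are arbitrary measurable functions with values in $[0,1]$. There is a statistic $T$ such that, for all $\theta\in\Theta^p$,

$$E^\theta(T-F)^2\le Cp^{-1/4},$$

where $C$ depends only on the family $\{q_a\}$ and $\nu$.

**Proof:** Fix a prior, an index $i$ and $a\in\Theta$. Put $f=1\{\theta_i=a\}$ and $\mu=E^Xf$. Let $\mu_j(y)$ be the value of $\mu$ when $X_j$ is replaced by $y$. Replacing $X_j$ by an independent draw from $\nu$ multiplies the joint density by $L_j=1/q_{\theta_j}(X_j)$. As in (2.5),

$$E\int(\mu_j(y)-\mu)^2\,d\nu(y)=E(L_j-1)(f-\mu)^2 .$$

Given $\theta$, the $L_j-1$ are independent, with mean $0$ and variance at most $\kappa^{-1}$. The sum of these expressions over $j$ is therefore at most $(p/\kappa)^{1/2}$.

Bayes' formula gives

$$\Big|E^X\Big[(f-\mu)\frac{q_{\theta_j}(y)}{q_{\theta_j}(X_j)}\Big]\Big|\le\kappa^{-2}|\mu_j(y)-\mu| .$$

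By linear independence, for each $b\in\Theta$ there is a bounded function $k_b$ such that $\int k_bq_{b'}\,d\nu$ is $1$ for $b'=b$ and $0$ otherwise. Integrating against $k_b$, we find

$$|\operatorname{Cov}^X(f,1\{\theta_j=b\})|\le C\int|\mu_j(y)-\mu|\,d\nu(y).$$

By Schwarz's inequality, the expectation of the sum over $j$ is at most $Cp^{3/4}$. Summing over $i$, $a$ and $b$ yields $E\operatorname{Var}^X(pF)\le Cp^{7/4}$, and Lemma 3.1 completes the proof. ∎

The bound on the likelihood ratios cannot simply be dropped. Let $\Theta$ be the integers modulo $3$, and let $X_i$ be $\theta_i$ or $\theta_i+1$, each with probability $1/2$. These three distributions are linearly independent.

Take the prior to be uniform on $\lceil(3/2)^p\rceil$ points drawn independently and uniformly from $\Theta^p$. The number of false points compatible with $X$ tends in distribution to a Poisson variable with mean $1$. A false compatible point differs from the true one in a binomial $(p,1/2)$ number of coordinates. Thus, for some fixed choice of the points and with probability at least $e^{-1}-o(1)$, the posterior is divided equally between two points that differ in at least $p/3$ coordinates.

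Let the procedure report the first compatible point. On this event its proportion of errors is either $0$ or at least $1/3$, each with posterior probability $1/2$. No statistic can estimate that proportion with mean squared error tending uniformly to zero.
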